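# Transition Complexity of Regular Expressions for Every Alphabet Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The conversion of a regular expression of length $n$ over $k$ letters into a real-time acceptor whose neurons compute disjunctions is studied. Such an acceptor is the same as a nondeterministic finite automaton without $\varepsilon$-transitions. The worst-case number $T(n,k)$ of connections (transitions) is determined up to a constant factor for all $2\le k\le n$. It is proved that $T(n,k)=\Theta(n\sqrt{k/\log k})$ if $k\log k\le\log^2 n$, and that otherwise
$$T(n,k)=\Theta\left(n\log n\cdot\frac{\log(2k\log k/\log^2 n)}{\log(2\log n/\log k)}\right).$$
Thus the cost per symbol of a long expression is polynomial in $k$, whereas the best earlier lower bound was $\Omega(\log^2k)$. Further, $\log^c n$ letters force $\Omega(n\log n)$ transitions for every $c>2$, and Schnitger's upper bound $O(n\log n\log k)$ is tight only for $k=n^{\Omega(1)}$.

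## 1 Introduction

Šíma and Wiedermann [14] measured neural acceptors, which they called neuromata, by the number of neurons and by the length of their description. For regular expressions of length $n$ they settled the first measure: $\Theta(n)$ neurons are necessary and sufficient. Their network, however, may have $\Theta(n^2)$ connections.

This network is of a simple kind. A neuron fires when one of its predecessors has just fired and the current letter is the right one. If the letters are attached to the connections, as in second-order networks [4], then networks of this kind are exactly the nondeterministic automata without $\varepsilon$-transitions. The question of how they should be wired is therefore a classical one. What is the worst-case number $T(n,k)$ of transitions needed for an expression of length $n$ over $k$ letters?

Hromkovič, Seibert and Wilke [8] proved $T(n,k)=O(n\log^2n)$ and $T(n,n)=\Omega(n\log n)$. Lifshits [10] raised the lower bound to $\Omega(n\log^2n/\log\log n)$, and Geffert [3] showed $T(n,2)=O(n\log n)$. The best published bounds are those of Schnitger [13]:
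$$\Omega(n\log^2k)\le T(n,k)\le O(n\log n\log k),$$
together with $T(n,k)\le nk^{O(\log^\star n)}$ for very small $k$. They match when $k=n^{\Omega(1)}$. A survey can be found in [5].

In the present paper we determine $T(n,k)$ in the whole range. The table gives the order of $T(n,k)/n$ in some typical cases.

| $k$ | earlier lower bound | earlier upper bound | true order |
|---|---|---|---|
| constant | $1$ | $2^{O(\log^\star n)}$ | $1$ |
| $\log^c n$, $0<c<2$ | $(\log\log n)^2$ | $\log n\log\log n$ | $\sqrt{\log^c n/\log\log n}$ |
| $\log^c n$, $c>2$ | $(\log\log n)^2$ | $\log n\log\log n$ | $\log n$ |
| $2^{\sqrt{\log n}}$ | $\log n$ | $\log^{3/2}n$ | $\log^{3/2}n/\log\log n$ |

The first line is the linear bound asked about in [7]. Our main concern is the dependence on $k$, for which both the upper and the lower bound have to be improved.

The square root comes from two competing costs. An automaton that jumps between distant parts of the expression must choose among about $\log n$ intermediate states. After common transitions are shared, this costs about $\log n/\log k$ transitions per symbol. Alternatively, it can gain one step by guessing the next letter, which is how output delays are removed in [14, Lemma 1]. If it guesses a set of about $\log n$ letters rather than one letter, this costs about $k/\log n$ per symbol. The two costs meet when $k\log k=\log^2n$.

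In section 2 we fix the notation and state the theorem. In section 3 we introduce automata for parts of an expression and three operations on them, and in section 4 we build such automata for small parts. These are combined into the upper bound in section 5. Recursive decomposition of the expression also underlies [8, 3, 13], and the operation of Lemma 2 is essentially theirs.

In section 6 we describe the common form of our hard expressions. Section 7 proves the lower bound for small alphabets by an incompressibility argument. Section 8 proves it for large alphabets, building on the expressions used in [8, 10, 13], and completes the proof of the theorem.

## 2 Regular Expressions and Acceptors

We recall the notions that are needed to state the result.

**Definition 1** *Regular expressions* over an alphabet $\Sigma$ are built from $\emptyset$, the empty string $\varepsilon$ and the letters by the operations $+$, $\cdot$ and $^\star$. The language of $\alpha$ is denoted by $[\alpha]$. The *length* $|\alpha|$ is the number of its symbols, including the operators.

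**Definition 2** An *automaton* consists of a finite set of states, sets of initial and final states, and a set of *transitions* $(p,a,q)$ with $a\in\Sigma$. It accepts the strings that lead from an initial to a final state. Its *size* is the number of transitions. By $T(n,k)$ we denote the least $Z$ such that every expression of length at most $n$ over $k$ letters has an equivalent automaton of size at most $Z$.

Insisting on a single initial state at most doubles the size.

**Definition 3** A *disjunctive neuromaton* has an input neuron for each letter, which is active when that letter is read. It has binary hidden neurons and weights $w_{qpa}\in\{0,1\}$. Writing $s_t$ for the neuron states at time $t$, a hidden neuron $q$ is active at time $t+1$ iff $\sum_{p,a}w_{qpa}s_t(p)s_t(a)\ge1$. The output is a disjunction of hidden neurons.

The nonzero weights $w_{qpa}$ correspond to the transitions $(p,a,q)$, so we will speak only of automata.

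Logarithms are binary and all implied constants are absolute. Throughout the paper,
$$\lambda=\log n,\qquad \kappa=\log k,\qquad \mu=\min\{\lambda,\sqrt{k\kappa}\},\qquad \eta=k\kappa/\mu^2\ge1 .$$

**Theorem 1** *For all $2\le k\le n$,*
$$T(n,k)=\Theta\left(\frac{n\mu\log 2\eta}{\log(2\mu/\kappa)}\right).$$

If $k\kappa\le\lambda^2$, then $\eta=1$ and the denominator is $\Theta(\kappa)$, so the bound is $\Theta(n\sqrt{k/\kappa})$.

## 3 Modules

In this section we divide an expression into parts and describe three operations on automata for these parts. The first operation joins automata, at a cost that depends on the number of transitions at their ends. The second reduces this number, at a cost that depends on the first two and last two steps of the automaton. The third makes these steps few.

Fix $\alpha$ with $|\alpha|\le n$. Thompson's construction [15] gives an automaton $\mathcal A$ with $\varepsilon$-transitions which is laid out on the parse tree of $\alpha$ as follows.

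- Each node owns at most three states, and the root owns the initial and the final state.
- Each transition joins states of one node or of two adjacent nodes.
- Each leaf $v$ holding a letter $a_v$ has a transition $(v^-,a_v,v^+)$ between two of its states. All other transitions are labeled by $\varepsilon$.

We write $p\Rightarrow q$ if $\mathcal A$ has a possibly empty $\varepsilon$-path from $p$ to $q$. We attach a dangling edge to the root, so all nodes have degree between one and three.

**Definition 4** A *cluster* is a connected set of nodes with at most three *boundary edges*, that is, edges having exactly one end in the set. Its *ports* are the states of its nodes incident with boundary edges.

A cluster has at most nine ports, and paths of $\mathcal A$ enter and leave it through them. The next lemma is standard (cf. [2]).

**Lemma 1** *Let $C$ be a cluster and let $s_0\ge1,s_1,\dots,s_l$ be thresholds with $s_{i+1}\ge2s_i$. There are nested partitions of $C$ into clusters of at most $s_i$ nodes, called $s_i$-clusters, with the following property. If $C$, or an $s_j$-cluster with $j>i$, has $N$ nodes, then it contains $O(1+N/s_i)$ of the $s_i$-clusters, and only one if $N\le s_i$.*

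**Proof:** We refine from the largest threshold downward and split only clusters that are too large. By summing a geometric series, it suffices to split a cluster with $N>s$ nodes into $O(N/s)$ clusters of at most $s$ nodes.

A tree of degree at most three with at least two nodes has an edge with at least a quarter of the nodes on each side. Cutting such edges gives at most $4N/s$ parts of at most $s$ nodes, with $O(N/s)$ boundary edges in total. A part with $b>3$ boundary edges has an edge with at least two of them on each side. Repeatedly cutting such edges splits it into $b-2$ clusters. □

**Definition 5** A *module* for a cluster $C$ is an automaton with one *source* and one *sink* for each port. No transition enters a source or leaves a sink. The other states are *inner*. We require two properties for all ports $x,y$.

1. *Completeness:* every nonempty string that labels a path of $\mathcal A$ inside $C$ from $x$ to $y$ leads from the source $x$ to the sink $y$.
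2. *Soundness:* every string that leads from the source $x$ to the sink $y$ labels some path of $\mathcal A$ from $x$ to $y$.

A transition is *terminal* if it is incident with a source or a sink.

A module for the whole tree gives an automaton for $[\alpha]$ of the same size. If $\varepsilon\in[\alpha]$, we also make the initial source final.

**Definition 6** An *exit* is a triple $(q,a,B)$, where $q$ is inner, $a\in\Sigma$ and $B\subseteq\Sigma$. It *serves* a sink $y$ if all strings of $aB$ lead from $q$ to $y$. *Entries* are the mirror images of exits. A *rim* of a module is a list of exits and entries, called its *items*, with the following property and its mirror image: whenever a two-letter string $ab$ leads from an inner state $q$ to a sink $y$, the list contains an exit $(q,a,B)$ with $b\in B$ that serves $y$.

To *spell out* the strings of length at most $l$ means to add a new path from the source $x$ to the sink $y$ for every such nonempty string that leads from $x$ to $y$ in $\mathcal A$, for all ports $x,y$. For constant $l$ this takes $O(k^l)$ states and transitions, and $O(k^l)$ rim items whose sets are singletons.

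**Lemma 2 (joining)** *Let a cluster $D$ be partitioned into $m$ clusters whose modules have $\tau$ terminal transitions in total. Then $D$ has a module consisting of their inner states and nonterminal transitions, $O(m)$ new states, and*
$$O(\tau\log 2m+mk\log^2 2m)$$
*new transitions. It has a rim consisting of the given rims and $O(\tau+mk)$ new items, in which $O(mk)$ different sets occur.*

**Proof:** Contract the $m$ clusters to the nodes of a tree, delete a centroid, and recurse on the components. Let $H(C)$ consist of the ports of the centroids of all components that contained $C$. Then $|H(C)|=O(\log2m)$. For any $C,C'$, consider the first deleted cluster on the tree path between them. Its ports belong to $H(C)\cap H(C')$, and every path of $\mathcal A$ from a port of $C$ to a port of $C'$ meets one of them.

Create an inner state, called a *hub*, for each port of each of the $m$ clusters, and create the sources and sinks of $D$. Copy each terminal transition of the module of $C$ in all of the following ways. A source $x$ is replaced by a hub $z\in H(C)$ or a source $z$ of $D$ with $z\Rightarrow x$. A sink $y$ is replaced by a hub $z\in H(C)$ or a sink $z$ of $D$ with $y\Rightarrow z$. Only $O(k)$ transitions of each module have both ends replaced, which gives the stated count.

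The result is sound, since each path splits at the hubs into paths through the given modules. For completeness, divide a path in $D$ into maximal subpaths inside single clusters. Two consecutive subpaths with nonempty labels, lying in $C$ and $C'$, are linked by an $\varepsilon$-path that meets $H(C)\cap H(C')$. We pass through the corresponding hub.

For the rim, let $(q,a,q')$, $(q',b,y')$ be a path from an inner state to a sink.

- If $q$ and $q'$ are old, an old exit $(q,a,B)$ with $b\in B$ serves $y'$.
- If $q$ is a hub, we use the exit whose set consists of all $b$ such that $ab$ leads from $q$ to $y'$. There are $O(mk)$ such exits.
- If $q$ is old and $q'$ is a hub, then $(q,a,q')$ is a copy of a terminal transition $(q,a,y)$ in the module of some $C$. We use the set of labels of the transitions to $y'$ from hubs $z\in H(C)$ with $y\Rightarrow z$. This set depends only on $C,y,y'$, so we obtain $O(\tau)$ exits with $O(m)$ sets.

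Entries are treated symmetrically. □

The *weight* of a family of sets is the sum of their cardinalities.

**Lemma 3 (look-ahead)** *Let $\mathcal B$ be a family of subsets of $\Sigma$ of weight $W$. Suppose that the set of each rim item of a module is written as a union of members of $\mathcal B$, with $t$ terms in total. Then the terminal transitions can be replaced by $O(t+W+k^3)$ new transitions, of which $O(W+k^3)$ are terminal, using $O(|\mathcal B|+k^3)$ new states. The rim needs only $O(k^3)$ new items, with singleton sets.*

**Proof:** Delete the terminal transitions and spell out the strings of length at most three. For each $B'\in\mathcal B$ and each sink $y$, create a state $\langle B',y\rangle$ with a transition to $y$ for every letter of $B'$. For each exit $(q,a,B)$ that served $y$, and each term $B'$ of the union for $B$, add $(q,a,\langle B',y\rangle)$. Perform the mirror construction at the sources.

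The two-letter strings leading from an old inner state to a sink are the same as before, and likewise at the sources. Hence the same strings of length at least four lead from a source to a sink. Each exit still serves the sinks that it served, so only the spelled-out paths need new items. □

In the last operation, the automaton starts in a common copy of all isomorphic parts and decides which part it was in only when it leaves.

**Lemma 4 (postponing)** *Let the inner states of a module be divided into parts of at most $\sigma$ states, where $\sigma\ge k$, and let $E$ be the number of transitions that do not lie within a part. For some $\nu=2^{O(\sigma^3)}$, the cluster has a module with at most $O(E)+\nu$ additional transitions, $\nu$ additional states, $\nu$ terminal transitions and $\nu$ rim items.*

**Proof:** Label each inner state $q$ with the set of pairs $(x,w)$ such that the two-letter string $w$ leads from the source $x$ to $q$. The labeled parts, with the transitions inside them, have $2^{O(\sigma^3)}$ isomorphism types. Add one copy of each type that occurs. Fix an isomorphism from each part to its copy and denote the image of $q$ by $\hat q$.

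Delete the transitions leaving the sources and spell out the strings of length at most two. For each state $\hat q$ of a copy and each $(x,w)$ in its label, add a new path labeled $w$ from $x$ to $\hat q$. For each transition $(q,a,q')$ that leaves the part of an inner state $q$, add $(\hat q,a,q')$.

A copy is entered only by the new paths. So a string leading from $x$ to $\hat q$ originally led from $x$ to every state $q$ with this image, which proves soundness. Conversely, an old path of length at least three can be followed in a copy from the end of its second step until it leaves the part, and then continued unchanged. This proves completeness.

Now all inner states within distance two of a source are new. Apply the mirror construction at the sinks, treating the copies as further parts and the other new states as singleton parts. No path returns from the states created in this second step to older inner states. Hence every inner state within distance two of a source or a sink is one of the $2^{O(\sigma^3)}$ new states.

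Each of these states has $O(k)$ terminal transitions, and $O(k)$ transitions go directly from sources to sinks. Each such state $q$ also needs only $O(k)$ rim items: for every $a$ and $y$ we take the set of all $b$ for which $ab$ leads from $q$ to $y$, and symmetrically. □

## 4 Small Clusters

We now build the modules from which the construction starts. They may have many inner transitions, but their rims are small and the sets in them have a special form. For a cluster $C$ and states $p,p'$ of $C$, let
$$B_C(p,p')=\{a_v\mid v\in C,\ p\Rightarrow v^-,\ v^+\Rightarrow p'\}.$$
We call this set *basic* for $C$ if $p$ or $p'$ is a port of $C$.

**Lemma 5** *Let $\Delta\ge2$ and $\ell\ge1$ be integers and let $C$ be a cluster with $N\le\Delta^\ell$ nodes. Then $C$ has a module with $O(N+k^4)$ states and $O(N\Delta^2\ell^2+k^4)$ transitions, of which $O(N\ell+k^4)$ are terminal. It has a rim consisting of $O(N\ell)$ items with basic sets and $O(k^4)$ items with singleton sets.*

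**Proof:** Apply Lemma 1 with the thresholds $1,\Delta,\dots,\Delta^\ell$. For a letter leaf $v$, let $P(v)$ be the set of ports of the clusters containing $v$. Let $Q(v)$ be the set of ports of all children of these clusters in the nested partitions. Then $|P(v)|=O(\ell)$ and $|Q(v)|=O(\Delta\ell)$.

Every $\varepsilon$-path from $u^+$ to $v^-$ meets both $P(u)\cap Q(v)$ and $Q(u)\cap P(v)$. For $u=v$, take $u^+$. Otherwise consider the lowest cluster containing $u$ and $v$. The path leaves the child containing $u$ and enters the child containing $v$.

The module has states $(p,i)$, where $p$ is a state of $C$ and $0\le i\le5$. The layers $0$ and $5$ contain only ports and form the sources and sinks. For each letter leaf $v\in C$, add a transition labeled $a_v$ from $(p,i)$ to $(p',i')$ whenever $p\Rightarrow v^-$, $v^+\Rightarrow p'$, and one of these columns applies.

| $(i,i')$ | $(0,1)$ | $(1,2)$ or $(2,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ |
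|---|---|---|---|---|---|
| $p$ in | ports | $Q(v)$ | $Q(v)$ | $P(v)$ | $P(v)$ |
| $p'$ in | $P(v)$ | $P(v)$ | $Q(v)$ | $Q(v)$ | ports |

Spell out the strings of length at most four. Soundness and the counts of states and transitions are immediate.

Suppose that a path in $C$ reads the leaves $v_1,\dots,v_l$, where $l\ge5$. Between $v_j$ and $v_{j+1}$ choose a state of $P(v_j)\cap Q(v_{j+1})$ if $j\le l-3$, and a state of $Q(v_j)\cap P(v_{j+1})$ otherwise. Placing these states in the layers $1,2,\dots,2,3,4$ proves completeness.

As exits take $((p,3),a_v,B_C(v^+,y))$ for all ports $y$ and all $p\in P(v)$ with $p\Rightarrow v^-$. Such an exit serves $y$ by the second paragraph. The entries are symmetric. □

Next we cover the basic sets by a family of small weight. The tool is the table method of [11, 1], in a form for sparse matrices (cf. [12]). We apply it once to the letters and once to the sets.

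**Lemma 6** *Let $d\ge1$ be an integer with $4d\le k^{0.1}$, and let $g\ge\kappa$.*

*(i) There is a family $\mathcal F$ of at most $k2^g$ sets such that every set of at most $k/d$ letters is a union of $O\big(1+\frac{k\log2d}{dg}\big)$ members of $\mathcal F$.*

*(ii) For every cluster $C$ with $N$ nodes there is a family $\mathcal G_C$ of weight $O\big(k+\frac{N\log 2d}{\kappa}\big)$ such that every basic set of $C$ is a union of one set of at most $k/d$ letters and $O(k^{0.3})$ members of $\mathcal G_C$.*

**Proof:** For an integer $h\ge1$, divide a set $X$ into $\lceil|X|/(dh)\rceil$ groups of at most $dh$ elements. A *piece* is a subset of a group with at most $h$ elements. Each group has at most $(4d)^h$ pieces, and each $Y\subseteq X$ can be split into at most
$$|Y|/h+\lceil|X|/(dh)\rceil \tag{1}$$
pieces.

(i) Take $X=\Sigma$ and $h=\lfloor g/\log4d\rfloor$, and let $\mathcal F$ consist of all pieces.

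(ii) By symmetry, and since there are $O(1)$ ports, it suffices to treat the sets $B_C(p,y)$ for one port $y$. Apply Lemma 1 to $C$ with the thresholds $k/d$ and $k\kappa$, and call the resulting clusters small and large. Let $p$ lie in the small cluster $C_1$ and in the large cluster $C_2$. The leaves contributing to $B_C(p,y)$ are of three kinds.

- Those in $C_1$ contribute at most $k/d$ letters.
- Those in another small cluster $C'\subseteq C_2$ are covered by the sets $B_{C'}(z,y)$, defined by the same formula, where $z$ is a port of $C'$ with $p\Rightarrow z$. There are $O(d\kappa)$ such sets.
- Those outside $C_2$ are covered by the $O(1)$ sets $B_C(z,y)$, where $z$ is a port of $C_2$ with $p\Rightarrow z$.

All these sets are contained in $B_C(p,y)$. The sets of the third kind, over all large clusters, have weight $O(k+N/\kappa)$. We put them in $\mathcal G_C$.

Let $X$ be the list of all sets of the second kind, over all small clusters. It has $O(1+Nd/k)$ members, each with at most $k/d$ letters. Take $h=\lfloor0.1\kappa/\log4d\rfloor\ge1$. For each letter $a$, split the set of members of $X$ containing $a$ into pieces. For each piece, put in $\mathcal G_C$ the set of letters whose splitting uses that piece.

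A member of $X$ is the union of the sets belonging to the pieces that contain it, and there are at most $(4d)^h\le k^{0.1}$ of these. By (1), summed over the letters, the new sets have weight at most $2|X|k/(dh)+k=O(k+N/h)$. Finally, $d\kappa k^{0.1}=O(k^{0.3})$. □

## 5 Upper Bound

We combine the preceding lemmas. For large alphabets one joining suffices. For smaller ones we alternate joining with look-ahead, and for very long expressions we add postponing.

**Theorem 2** *For $2\le k\le n$, $T(n,k)=O\big(n\mu\log2\eta/\log(2\mu/\kappa)\big)$.*

**Proof:** For bounded $k$ the claim is $T(n,k)=O(n)$, so by enlarging the alphabet we may assume that $k$ exceeds a large constant. Put $K=k^{10}$ and $J=\log2\eta$.

*Case 1: $\eta\ge k^{0.05}$.* Here $\mu=\lambda$, $\lambda^2\le k\kappa$ and $J=\Theta(\kappa)$. If $\lambda\le10\kappa$, the claim is the bound $O(n\lambda^2)$ of [8]. Otherwise $K\le n$. Divide the tree into $O(n/K)$ clusters of at most $K$ nodes and apply Lemma 5 with
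$$\Delta=\lceil\sqrt{\lambda/\kappa}\,\rceil,\qquad \ell=\lceil\log K/\log\Delta\rceil=O\big(\kappa/\log(2\lambda/\kappa)\big).$$
The modules have $O(n\Delta^2\ell^2)=O(n\lambda\ell)$ transitions, of which $O(n\ell)$ are terminal. Joining all of them adds $O(n\ell\lambda+nk\lambda^2/K)=O(n\lambda\ell)$ transitions, as required.

*Case 2: $\eta<k^{0.05}$.* Here $\mu\ge k^{0.475}$, so $K\le n$ and the claim is $T(n,k)=O(n\mu J/\kappa)$. Put
$$r=\lceil\log\kappa\rceil,\qquad g_j=\mu/2^j,\qquad d_j=4^j\lceil\eta\rceil\qquad(0\le j\le r).$$
Then $g_j\ge k^{0.4}$ and $4d_j\le k^{0.1}$. Apply Lemma 1 to the tree with the thresholds
$$K,\ \ 4^{g_r},\dots,4^{g_0},\ \ s_1,\ s_1^{20},\ s_2,\ s_2^{20},\dots,\qquad\text{where } s_1=2^{10k},\quad s_{i+1}=2^{s_i^7}.$$
The list ends with the first threshold that is at least $n$, and the construction stops as soon as a joining reaches this threshold. For every earlier threshold $s$ there are $O(n/s)$ clusters. Unless stated otherwise, the counts below are totals over all clusters of one partition.

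*Start.* Apply Lemma 5 to the $K$-clusters with $\Delta=\lceil k^{0.1}\rceil$ and $\ell=100$. This gives $O(nk^{0.2})$ transitions, $O(n)$ terminal transitions and $O(n)$ rim items. We call the items with basic sets from Lemma 5 *basic*, and all others, including those added later, *auxiliary*.

*Stages.* For $j=r,r-1,\dots,0$, join the current modules into modules for the $4^{g_j}$-clusters, and then apply Lemma 3 to each of them. The family $\mathcal B$ consists of $\mathcal F$, the families $\mathcal G_C$ of the $K$-clusters inside, and the sets of the auxiliary items. Lemma 6 is used with $d_j$ and $g_j$.

Each joining introduces $O(nk/K)$ auxiliary sets, and all other auxiliary sets are singletons. So the auxiliary sets have total weight $O(rnk^2/K)=O(n/k^7)$. The copies of $\mathcal F$ have total weight $O(nk^22^{g_j}/4^{g_j})=O(n/k^7)$, and the terms $k^3$ of Lemma 3 also sum to $O(n/k^7)$. Adding the families $\mathcal G_C$, we see that stage $j$ leaves
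$$O(n(J+j)/\kappa)=O(n) \tag{2}$$
terminal transitions. Consequently each stage adds $O(n)$ auxiliary items, and there are always $O(rn)$ of them.

The joining in stage $r$ costs $O(ng_r)=O(n\mu/\kappa)$ transitions. By (2), the joining in a stage $j<r$ costs $O(n(J+j)g_j/\kappa+n)$.

In the look-ahead, an auxiliary item needs one term. Since $k/(\eta\mu)=\mu/\kappa$, a basic item needs
$$O\Big(k^{0.3}+\frac{k\log2d_j}{d_jg_j}\Big)=O\Big(k^{0.3}+\frac{\mu(J+j)}{\kappa2^j}\Big)$$
terms. So all stages together cost
$$O\Big(\frac{n\mu}{\kappa}+\sum_{j=0}^r\Big(nk^{0.3}+\frac{n\mu(J+j)}{\kappa2^j}\Big)\Big)=O(n\mu J/\kappa).$$

If $\mu=\lambda$, then $4^{g_0}\ge n$ and the construction is finished. Otherwise $\eta=1$ and $d_0=1$. In stage $0$ the family $\mathcal F$ alone then covers every set, so we omit the families $\mathcal G_C$. This leaves only $O(n/k^7)$ terminal transitions.

Next, join the modules into modules for the $s_1$-clusters. This adds $O(n/k^6)$ transitions, which include all the terminal ones. Each resulting module has at most $s_1^2$ states, because each of the $O(rs_1)$ clusters inside it contributed $O(2^k)$ states.

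*Rounds.* Let $s=s_i$ and $S=s_{i+1}$. Suppose that the modules for the $s$-clusters have at most $s^2$ states each, and that they have $\tau$ terminal transitions and $\rho$ rim items in total. We perform four steps.

1. Join them into modules for the $s^{20}$-clusters. This adds $O(\tau\log s+n/\sqrt s)$ transitions and rim items.
2. Apply Lemma 3 with the family of all subsets of $\Sigma$. This adds $O(\rho+\tau\log s+n/\sqrt s)$ transitions and leaves $O(nk2^k/s^{20})$ terminal ones.
3. Join the modules into modules for the $S$-clusters. Since $\log S=s^7$ and $k2^k\le s$, this adds $O(n/s)$ transitions.
4. Apply Lemma 4 with $\sigma=s^2$. The inner states of each module present at the start of the round form a part, and the other inner states are singleton parts. All transitions outside the parts were created in steps 1–3, and $\nu=2^{O(s^6)}\le\sqrt S$.

The round adds $O(\rho+\tau\log s+n/\sqrt s)$ transitions. Afterwards each module has $O(Ss^2)\le S^2$ states, and there are $O(n/\sqrt S)$ terminal transitions and rim items in total.

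Thus the first round costs $O(rn)$, and round $i\ge2$ costs $O(n\log s_i/\sqrt{s_i})$. The sum is $O(rn)=O(n\mu/\kappa)$. □

## 6 Lower Bound

Our hard expressions are long concatenations of optional blocks. In this section we show that an automaton for such an expression must typically reach logarithmically many states at the end of a block. The counting argument is Hansel's [6]. In the next two sections we show that reaching these states is expensive.

**Lemma 7** *Let $m\ge9$, and let $\gamma_1,\dots,\gamma_m$ be expressions over $\Gamma$ whose languages are nonempty and closed under prefixes. There is an expression $\alpha$ of length $O(\sum_i|\gamma_i|+m\log m)$ over $2|\Gamma|+2$ letters with the following property.*

*Suppose that $[\alpha]$ has an automaton of size $Z$, and let $u_i\in[\gamma_i]$ be random strings with any given distributions. Then there is an automaton over $\Gamma$ of size at most $Z$, with sets of states $X_1,\dots,X_m$, such that*

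*(i) every string that can be read from $X_i$ belongs to $[\gamma_i]$;*

*(ii) for a uniformly random $i$, with probability at least $1/3$ the string $u_i$ leads from $X_i$ to at least $\frac14\log m$ states.*

**Proof:** Let $\bar\Gamma$ be a disjoint copy of $\Gamma$, and let a bar denote the reversal of a string or expression, written in $\bar\Gamma$. Let $w_1,\dots,w_m$ be distinct strings of length $\lceil\log m\rceil$ over two new letters. Define
$$\alpha=(\varepsilon+\bar\gamma_1w_1\gamma_1)(\varepsilon+\bar\gamma_2w_2\gamma_2)\cdots(\varepsilon+\bar\gamma_mw_m\gamma_m).$$
For $u,v\in\Gamma^\star$, the string $w_iu\bar vw_j$ is in $[\alpha]$ iff $i<j$, $u\in[\gamma_i]$ and $v\in[\gamma_j]$.

In the given automaton, keep the states from which some string of $\Gamma^\star\bar\Gamma^\star\{w_1,\dots,w_m\}$ is accepted, and the $\Gamma$-transitions between them. Let $X_i$ be the set of kept states reached by $w_i$ from an initial state. This *left* automaton satisfies (i). The same construction on the reversed automaton, with $\Gamma$ and $\bar\Gamma$ interchanged and the $w_i$ reversed, gives a *right* automaton that also satisfies (i).

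Fix all $u_i$. Let $U_i$ and $V_i$ be the sets reached by $u_i$ from $X_i$ in the left and the right automaton. The strings $w_iu_i\bar u_jw_j$ show that $U_i\cap V_j\ne\emptyset$ iff $i<j$.

Color the states red or blue at random. The events "$U_i$ is red and $V_i$ is blue" are pairwise disjoint, so $\sum_i2^{-|U_i|-|V_i|}\le1$. Hence at most $\sqrt m\le m/3$ indices satisfy $|U_i|+|V_i|\le\frac12\log m$. Averaging over the $u_i$, one of the two automata satisfies (ii). □

In both applications $\Gamma=\{1,\dots,s\}\times\{1,\dots,d\}$, and the first coordinate of a letter is called its *column*. The expression $\gamma_i$ uses the letters
$$A_i=\{(x,f_i(x))\mid 1\le x\le s\}$$
for some function $f_i$.

For a state $q$ of the automaton from Lemma 7, let $I(q)$ be the set of $i$ such that $q$ is reachable from $X_i$. Let $F(q)$ be the set of labels on paths starting at $q$. The set $I(q)$ can only grow along a path, and (i) gives
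$$F(q)\subseteq A_i\quad\text{for all } i\in I(q). \tag{3}$$

## 7 Small Alphabets

Here the functions $f_i$ are chosen to be incompressible. By Lemma 7, a typical letter of a block needs $\Omega(\log n)$ last transitions. If these transitions were shared by many blocks, a small part of the automaton would describe a large part of the functions.

**Theorem 3** *Let $k$ be sufficiently large, $\lambda^2\le k\kappa$ and $k\le\lambda^{20}$. Some expression of length at most $n$ over fewer than $k$ letters requires $\Omega(n\lambda\log(2\eta)/\kappa)$ transitions.*

**Proof:** Put $s=\lfloor\lambda^2/(8\kappa)\rfloor$, $d=\lfloor2\eta\rfloor$ and $\gamma_i=(\sum_{a\in A_i}a)^\star$. The expression of Lemma 7 uses $2sd+2<k$ letters, and it has length at most $n$ for a suitable $m=\Theta(n/s)$. Note that $\kappa=O(\log\lambda)$ and $\log m\ge\lambda/2$.

We must show $Z=\Omega(ms\lambda\log d/\kappa)$. We may therefore assume, for a small constant $c>0$, that
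$$Z\le c\,ms\lambda\log d/\kappa\le ms\lambda. \tag{4}$$

*The functions.* Call $(i,a)$ a *cell* if $a\in A_i$. For $Y\subseteq\{1,\dots,m\}\times\Gamma$, let $C(Y)$ be its Kolmogorov complexity given $m,s,d$ (see [9]). For uniformly random functions $f_i$, a fixed $Y$ consists of cells with probability at most $d^{-|Y|}$. At most $2^l$ sets have complexity $l$, and $\sum_{l\ge0}2^l2^{-2l-2}<1$. So we can fix the functions in such a way that
$$|Y|\log d\le2C(Y)+2\quad\text{for every set $Y$ of cells.} \tag{5}$$

By (3), $I(q)\times F(q)$ is a set of cells. Suppose that its sides have sizes $r,f\ge1$. Its complexity is at most $O(r\lambda)+f\log(3sd/f)$, so (5) gives
$$f\le t\quad\text{or}\quad r\le4\log(6s/f),$$
for some $t=O(\lambda)$.

Call $q$ *private* if $|I(q)|\le4\log6s$. A state that is not private has $|F(q)|\le t$. Since $t\log s=O(s)$ and $f\log(6s/f)=O(s)$, a private state satisfies
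$$|I(q)|\,|F(q)|=O(s). \tag{6}$$

*The strings.* Choose columns $x_1,\dots,x_4$ independently and uniformly, and put $a_j=(x_j,f_i(x_j))$. Let $u_i$ be a fixed list of all letters of $A_i$, followed by $a_1a_2a_3a_4$. We claim that, with probability $1-o(1)$, every path labeled $u_i$ from $X_i$ is in a private state after $a_2$.

Such a path starts in a private state, because it reads $s>t$ different letters. If it violates the claim, consider its first transition $e$ into a state $p$ that is not private. There are two possibilities.

- The transition $e$ reads $a_2$, and $a_3,a_4\in F(p)$.
- It comes earlier, and each of $a_1,\dots,a_4$ lies in $F(p)$ or is the label of $e$.

As $e$ leaves a private state, it can occur for only $O(\kappa)$ indices $i$. By (4), the probability of a violation is at most
$$O\Big(\frac{\kappa Z}{m}\Big)\Big(\frac{t^2}{s^3}+\frac{(t+1)^4}{s^4}\Big)=O(\kappa^4/\lambda)=o(1).$$

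*Marked cells.* Fix $x_2,x_3$. Let $Q$ be the set of private states having an incoming transition in column $x_2$ and an outgoing transition in column $x_3$. For a state $p$, let $I'(p)$ be the union of the sets $I(q)$ over all $q\in Q$ with a transition to $p$ in column $x_3$.

Let $z$ be the sum of $\sum_{q\in Q}|I(q)|$ and the number of transitions in column $x_3$. By (6), its expectation over $x_2,x_3$ satisfies
$$\mathbb E z\le\sum_{q\text{ private}}|I(q)|\cdot\frac{\operatorname{indeg}(q)}{s}\cdot\frac{|F(q)|}{s}+\frac Zs=O(Z/s). \tag{7}$$

We say that a transition $(p,a,p')$ *covers* the pairs in $I'(p)\times\{a\}$. These are cells by (3). Put $R=4(\kappa+2)/\log d$. As long as some transition covers at least $R$ unmarked cells, select it and mark all cells that it covers. Let $Y$ be the final set of marked cells. At most $|Y|/R$ transitions were selected.

The nonempty sets $I'(p)$ can be described in $O((z+1)\lambda)$ bits, by listing the sets $I(q)$ for $q\in Q$ and the transitions in column $x_3$. To describe $Y$, we then list for each such $p$ in turn the labels of its selected transitions. This takes $\kappa+2$ bits per label and one closing bit per state. Hence (5) gives
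$$|Y|\log d\le O((z+1)\lambda)+2(\kappa+2)|Y|/R,$$
that is, $|Y|=O((z+1)\lambda/\log d)$.

The cell $(i,a_4)$ is uniform among the $ms$ cells and is independent of $x_2,x_3$. By (7) and (4), it is marked with probability
$$O\Big(\frac{(Z/s+1)\lambda}{ms\log d}\Big)=O\Big(\frac{c\lambda^2}{\kappa s}\Big)+o(1)=O(c)+o(1).$$

*Counting.* For small $c$, with probability at least $1/4$ the following three events occur together: $u_i$ reaches at least $\lambda/8$ states, all its paths are private after $a_2$, and $(i,a_4)$ is unmarked. Fix $x_1,x_2,x_3$ for which this probability is still at least $1/4$.

When the three events occur, every path labeled $u_i$ from $X_i$ is in $Q$ after $a_2$, so its last transition covers $(i,a_4)$. Thus at least $ms/4$ unmarked cells are each covered by at least $\lambda/8$ transitions. Every transition covers fewer than $R$ unmarked cells. Therefore $Z\ge ms\lambda/(32R)=\Omega(ms\lambda\log d/\kappa)$. □

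## 8 Large Alphabets

For large alphabets the blocks generate increasing sequences. A state between two letters then determines a cut between their columns, a notion also used in [10, 13]. We show that the last step of a block is cheap only if the preceding cut is very close to the last letter, and that moving the cuts so close is itself expensive.

**Theorem 4** *Let $k$ be sufficiently large and $\lambda^{20}\le k\le n$. Then $T(n,k)=\Omega(n\lambda\kappa/\log(2\lambda/\kappa))$.*

**Proof:** Let $s=d=2^\sigma$ be the largest power of two with $4s^2\le k$. Then $\sigma=\Theta(\kappa)$ and $s\ge\lambda^{10}/4$. Let the $f_i$ be distinct polynomials of degree at most $t=\lceil\lambda\rceil$ over the field with $s$ elements, and put
$$\gamma_i=(\varepsilon+(1,f_i(1)))(\varepsilon+(2,f_i(2)))\cdots(\varepsilon+(s,f_i(s))).$$
The expression of Lemma 7 uses at most $k$ letters. It has length at most $n$ for a suitable $m=\Theta(n/s)$, and $\log m=\Theta(\lambda)$. Put $\Lambda=Z/(ms)$. We may assume $\Lambda\le\lambda\sigma$.

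Two sets $A_i$ have at most $t$ common letters. So by (3), a state with $|I(q)|\ge2$ has $|F(q)|\le t$. In this proof we call $q$ *private* if $|I(q)|=1$.

*The strings.* Let $L=\sigma+2$. Choose $x_1$ uniformly among the integers in $(s/4,s/2]$. Choose gaps $g_1,\dots,g_{L-1}$ independently among the integers in $[s^{1/2},s^{3/4}]$, taking the value $g$ with probability $1/(Hg)$. The normalizing factor is $H=\Theta(\sigma)$. Put $x_{j+1}=x_j+g_j\le s$ and $a_j=(x_j,f_i(x_j))$. The string $u_i$ consists of the first $t+1$ letters of $A_i$, followed by $a_1\cdots a_L$.

A path labeled $u_i$ from $X_i$ starts in a private state. Suppose that it meets a state that is not private before reading $a_L$. Let $e$ be its first transition into such a state $p$. Then $e$ determines $i$. Either $e$ precedes $a_1$ and $a_1,a_2\in F(p)$, or $e$ reads some $a_j$ with $j<L$ and $a_{j+1}\in F(p)$. So the probability that such a path exists is at most
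$$\frac Zm\cdot\frac{4(t+L)}{s}\cdot\frac{t}{\sqrt s}=O(\lambda^4/\sqrt s)=o(1).$$

Let $G$ be the event that no such path exists and that $u_i$ reaches at least $\frac14\log m$ states. Then $\Pr[G]\ge1/4$. When $G$ occurs, choose one of the reached states uniformly, and choose a path to it. Let $e_1,\dots,e_L$ be the transitions of this path that read $a_1,\dots,a_L$. Each of them determines $i$.

*The cuts.* For a state $q$ with $I(q)=\{i\}$, let $c(q)$ be the largest column occurring on a path from $X_i$ to $q$. Let $c_j$ be this value for the state between $e_j$ and $e_{j+1}$. By Lemma 7(i), $x_j\le c_j<x_{j+1}$. Put
$$\varphi_j=c_j-x_j+1,\qquad\beta_j=x_{j+1}-c_j,\qquad\theta_j=\lfloor\log(\varphi_j/\beta_j)\rfloor .$$
The positive integers $\varphi_j$ and $\beta_j$ are determined by $e_j$ and $e_{j+1}$, respectively. Moreover, $g_j=\varphi_j+\beta_j-1\ge\max\{\varphi_j,\beta_j\}$ and $\theta_j\le\sigma$.

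Given values $\varphi$ and $\theta$, at most $\varphi2^{-\theta}$ gaps are consistent with them, and each is at least $\varphi\max\{1,2^{-\theta-1}\}$. So these gaps have total probability at most $(2/H)\min\{1,2^{-\theta}\}$. Given $\beta$ and $\theta$, at most $\beta2^{\theta+1}$ gaps are consistent, and each is at least $\beta\max\{1,2^\theta\}$. These have total probability at most $(2/H)\min\{1,2^{\theta}\}$.

The gaps are independent, and conditionally on all of them $x_j$ is uniform on $s/4$ values. Summing over the at most $Z$ possibilities for $e_j$, we obtain for $2\le j<L$
$$\Pr[G,\ \theta_{j-1}=\theta,\ \theta_j=\theta']=O(\Lambda/\sigma^2)\min\{1,2^\theta\}\min\{1,2^{-\theta'}\}. \tag{8}$$
Given $i$ and $u_i$, a particular end state is chosen with probability $O(1/\lambda)$. Summing over the possibilities for $e_L$, we obtain in the same way
$$\Pr[G,\ \theta_{L-1}=\theta]=O(\Lambda/(\sigma\lambda))\min\{1,2^\theta\}. \tag{9}$$

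*Counting.* Let $h\ge1$ be an integer and put $h_j=h+L-1-j$. On $G$ we have $\theta_1\le\sigma\le h_1$. Hence either $\theta_{L-1}\le h$, or there is a $j$ with $2\le j<L$ such that $\theta_{j-1}\le h_j+1$ and $\theta_j>h_j$. By (9) and (8),
$$\frac14\le O\Big(\frac{\Lambda h}{\sigma\lambda}\Big)+O\Big(\frac{\Lambda}{\sigma^2}\Big)\sum_{l\ge h}(l+3)2^{-l}.$$
Since $\Lambda\le\lambda\sigma$, the last term is $O(h2^{-h}\lambda/\sigma)$. It is at most $1/8$ for some $h=O(\log(2\lambda/\sigma))$. With this $h$ we get $\Lambda=\Omega(\sigma\lambda/h)$, which is the claim. □

**Proof of Theorem 1:** The upper bound is Theorem 2. For bounded $k$, the lower bound $\Omega(n)$ is given by an expression for a single string. So let $k$ be large.

If $k\ge\lambda^{20}$, use Theorem 4 and $\log2\eta=O(\kappa)$. If $k\le\lambda^{20}$ and $\lambda^2\le k\kappa$, use Theorem 3 and $\log(2\lambda/\kappa)=\Theta(\kappa)$.

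Finally, let $\lambda^2>k\kappa$. Theorem 3, applied with $n_0=\lfloor2^{\sqrt{k\kappa}}\rfloor\le n$, gives an expression $\beta$ of length at most $n_0$ that requires $\Omega(n_0\sqrt{k/\kappa})$ transitions and omits some letter $\#$. Consider the expression $\beta\#\beta\#\cdots\#\beta$ of length at most $n$, with $\Omega(n/n_0)$ copies of $\beta$.

In an automaton for it, delete the states that lie on no accepting path. All strings reaching a given remaining state contain the same number of letters $\#$. The states with a given number form an automaton for $[\beta]$, whose initial and final states are those at which accepting paths begin and finish this copy. These automata are disjoint, so there are $\Omega(n\sqrt{k/\kappa})$ transitions. □

## 9 Conclusions

We have determined, for every alphabet size, the order of the number of transitions that regular expressions require. This is also the number of connections in a disjunctive neuromaton. The number of neurons is $O(n)$ over every alphabet, but the number of connections per symbol grows with $n$ until $\log n$ reaches $\sqrt{k\log k}$, and then stays at $\Theta(\sqrt{k/\log k})$.

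Two questions remain. The expressions of Theorem 3 are obtained by a counting argument, and we do not know explicit ones that attain the same bound. Further, our lower bounds use the fact that every neuron computes a disjunction. They do not cover neuromata with arbitrary weights and thresholds, which may need fewer connections over large alphabets.
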